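# THE EXACT WORST CASE REGRET FOR LIPSCHITZ DENSITIES UNDER LOG LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth parametric family, the minimax regret under logarithmic loss is known up to $o(1)$, and under the minimax distribution the maximum likelihood estimate asymptotically follows Jeffreys' prior. We ask what becomes of these two facts for a nonparametric family. For densities on an interval with a Lipschitz logarithm, we give an exact formula for the regret at every sample size, an expansion with error $o(1)$, and a Gaussian limit law in place of Jeffreys' prior. For Lipschitz densities bounded away from zero, whose regret was shown by Opper and Haussler to be of order $n^{1/3}$, we find the leading constant. It is the value of a variational problem whose solutions lose their symmetry when the Lipschitz constant is large.

## 1. Introduction.

A learner who assigns probabilities to a sequence of data can be compared with the density in a target family that fits the sequence best. Shtarkov [1] showed that the worst case regret is minimized by predicting with the normalized maximum likelihood. For a smooth $d$-dimensional family with Fisher information $I$, this strategy is well understood. Its regret is $\frac d2\log\frac n{2\pi}+\log\int\sqrt{\det I}+o(1)$, and on sequences drawn from it the best fitting parameter is asymptotically distributed according to Jeffreys' prior [2] (see also [3]).

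Opper and Haussler [4] bounded the regret of infinite dimensional families by metric entropies. Their simplest example, the Lipschitz densities bounded away from zero, has regret of order $n^{1/3}$. Such bounds have since been sharpened and extended [5, 6, 7], but they determine only orders of growth. Leading constants are known for some discrete families, such as renewal sources [8] and envelope classes [9]. We know of none for a smoothness class of densities. Nor does it seem to have been asked which members of such a class the minimax strategy favours.

We answer both questions for Lipschitz families. Put $s=(L^2n/2)^{1/3}$. For densities on $[0,1]$ whose logarithm is $L$-Lipschitz, we express the regret exactly through the zeros of the uniform empirical process, and deduce that it equals
$$s-\frac12\log s+\frac12\log\frac{\pi\omega}{9\sinh\omega}+o(1),\qquad \omega=L\sqrt{5/27}.$$
For the family of [4], the regret is asymptotic to $s$ times the maximum of an explicit functional. The minimax strategy favours the uniform density when $L\le2$, and asymmetric densities when $L$ is large.

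The closest earlier work concerns Gaussian noise. Mourtada [10] expressed the regret of a convex set of Gaussian means through its intrinsic volumes, and Kabluchko and Zaporozhets [11] computed these volumes for Lipschitz balls. Together, their results yield the expansion above for a Lipschitz signal of mean zero in white noise, without the factor $\omega/\sinh\omega$. That argument uses Euclidean geometry and does not apply to densities. Our results show that the Gaussian answer misses the constant term for the first family, and can miss the leading term for the second.

## 2. Notation.

Densities are taken with respect to Lebesgue measure on $[0,1]$, and $p(y^n)=\prod_{i\le n}p(y_i)$. By [1], the minimax regret of a family $\Theta$ is
$$R_n(\Theta)=\inf_q\sup_{y^n}\log\frac{\sup_{p\in\Theta}p(y^n)}{q(y^n)}=\log\int\sup_{p\in\Theta}p(y^n)\,dy^n .$$
The optimal $q$ is proportional to the integrand and is called the *Shtarkov distribution*. Clearly $e^{R_n(\Theta)}$ is subadditive in $\Theta$. Integrating out the last observation shows that it is nondecreasing in $n$.

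For $L>0$, let $\Theta_L$ be the family of densities with
$$|\log p(y)-\log p(y')|\le L|y-y'|.$$
It is compact in the supremum norm, and its members take values in $[e^{-L},e^L]$. Throughout, $s=(L^2n/2)^{1/3}$. The letter $C$ denotes constants which depend only on the family and may change from line to line.

## 3. An Exact Formula for the Minimax Regret.

DEFINITION 1. *Let $u_1,\dots,u_n\in(0,1)$ have empirical distribution function $G_n$, and set*
$$X(t)=\int_0^t\operatorname{sgn}(G_n(v)-v)\,dv,\qquad Z=\{t\in(0,1):G_n(t)=t\}.$$
*Let $f=a-LX$, where $a>L\max X$ is chosen so that $\int_0^1dt/f=1$. Put $Q(t)=\int_0^t1/f$, $p_f=f\circ Q^{-1}$ and $W=\int_0^1f^{-2}$.*

There is exactly one such $a$, since the integral decreases from $\infty$ to $0$ as $a$ increases. The density $p_f$ has quantile function $Q$, and $(\log p_f)'(Q(t))=f'(t)$. Hence $p_f\in\Theta_L$ and $e^{-L}\le f\le e^L$.

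THEOREM 1. *Let the $u_i$ be independent and uniform, and set*
$$D=\frac1{f(0)f(1)W}\sum\ \prod_{i=1}^K(t_i-t_{i-1})\prod_{i=1}^{K-1}\frac{2L}{f(t_i)},$$
*where the sum is over all $K\ge1$ and all $0=t_0<\dots<t_K=1$ with $t_1,\dots,t_{K-1}\in Z$. Then $R_n(\Theta_L)=\log\mathbb E D$. More generally, if $\hat p$ is the maximum likelihood density in $\Theta_L$, then for measurable $F\ge0$,*
$$\int F(\hat p)\,\hat p(y^n)\,dy^n=\mathbb E[F(p_f)D].$$

The proof is a change of variables on the simplex $\Delta=\{0<y_1<\dots<y_n<1\}$ and takes two lemmas.

LEMMA 1. *Let $y^n\in\Delta$ have empirical distribution function $H$. A density $p\in\Theta_L$ with distribution function $P$ maximizes the likelihood if and only if $(\log p)'=-L\operatorname{sgn}(H-P)$ almost everywhere. In that case, for every $\tilde p\in\Theta_L$,*
$$\tilde p(y^n)\le p(y^n)\,e^{-n\,\mathrm{KL}(p\|\tilde p)}.\tag{1}$$
*In particular the maximizer, which exists by compactness, is unique.*

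Proof: For Lipschitz $g$ we have $\int g\,d(H-P)=-\int g'(H-P)$. If the condition holds and $g=\log(\tilde p/p)$, then $g'(H-P)\ge0$. So $\int g\,dH\le\int g\,dP$, which is (1).

Conversely, let $p$ be a maximizer and take $g'=-L\operatorname{sgn}(H-P)-(\log p)'$. The density proportional to $pe^{\epsilon g}$ lies in $\Theta_L$ for $0\le\epsilon\le1$. The derivative of its log likelihood at $\epsilon=0$ is
$$n\int\big(L|H-P|+(\log p)'(H-P)\big).$$
The integrand is nonnegative, so it must vanish almost everywhere. Since $H=P$ at only finitely many points, the condition follows. □

LEMMA 2. *The map $u\mapsto y=(Q(u_1),\dots,Q(u_n))$ is a Lipschitz bijection of $\Delta$. Under it $\hat p=p_f$, and almost everywhere $\hat p(y^n)\det(\partial y/\partial u)=D$.*

Proof: We have $H(Q(t))=G_n(t)$, so $\hat p=p_f$ by Lemma 1. Thus $u_i=\hat P(y_i)$, where $\hat P$ is the distribution function of $\hat p$, and the map is injective. Given any $y\in\Delta$, put $u_i=\hat P(y_i)$. By Lemma 1, $\hat p\circ\hat P^{-1}$ has the properties which define $f$, so the map is onto. Moving one $u_j$ by $\delta$ changes $X$ by at most $2\delta$ and $a$ by at most $2L\delta$, so the map is Lipschitz.

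Suppose that no $u_j$ is a multiple of $1/n$. Call $u_j$ a *peak* if $(j-1)/n<u_j<j/n$. Then $f$ is piecewise linear, and $f'$ jumps by $-2L$ at the peaks and by $2L$ at the points of $Z$. A small change of $u_j$ affects $f$ only if $u_j$ is a peak, in which case
$$\partial f(t)/\partial u_j=\partial a/\partial u_j+2L\,\mathbf 1\{t>u_j\}.$$
Let $w(t)=\int_0^tf^{-2}$ and $w_j=w(u_j)$. The constraint $\int1/f=1$ gives $\partial a/\partial u_j=-2L(W-w_j)/W$. Therefore
$$\frac{\partial y_i}{\partial u_j}=\frac{\delta_{ij}}{f(u_j)}+2L\Big(\min(w_i,w_j)-\frac{w_iw_j}W\Big)\mathbf 1\{u_j\text{ is a peak}\}.$$
The bracket is the covariance of a Brownian bridge on $[0,W]$. Each of its principal minors is $1/W$ times the product of the gaps into which the selected points cut $[0,W]$.

Now let $\psi$ be any continuous piecewise linear function on an interval $[0,T]$ with $\psi(0)=0$ and $\psi'(0)=1$, whose derivative jumps by $c_j\psi(x_j)$ at points $x_j$. Iterating the identity $\psi(x)=x+\sum_jc_j\psi(x_j)(x-x_j)_+$ gives
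$$\psi(T)=\sum_{S}\prod_{j\in S}c_j\times\big(\text{product of the gaps cut by }\{x_j:j\in S\}\big).\tag{2}$$
Take $T=W$, with $x_j=w_j$ and $c_j=2Lf(u_j)$ for the peaks. Since $\hat p(y^n)=\prod_jf(u_j)$, expansion in principal minors yields
$$\hat p(y^n)\det(\partial y/\partial u)=\psi(W)/W.$$

Finally, put $\phi(t)=f(0)f(t)\psi(w(t))$, so that $\phi'=f(0)\big(f'\psi(w)+\psi'(w)/f\big)$. Then $\phi(0)=0$, $\phi'(0)=1$, and $\phi''=0$ between the kinks of $f$. At a peak the two jumps in $\phi'$ cancel. At $t\in Z$ the jump is $2L\phi(t)/f(t)$. By (2), $\phi(1)$ is the sum in the definition of $D$, and so $\psi(W)/W=D$. □

Theorem 1 follows from the change of variables formula for injective Lipschitz maps. □

We next write the theorem as a sum over compositions $m=(m_1,\dots,m_K)$ of $n$ into positive parts. Put $h_i=m_i/n$ and $t_i=h_1+\dots+h_i$. The event $t_1,\dots,t_{K-1}\in Z$ has probability $n!\prod_ih_i^{m_i}/m_i!$. Let $\mathbb E_m$ denote expectation given this event. Then
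$$\int F(\hat p)\hat p(y^n)dy^n=\frac{n!\,e^n}{2L\,n^n}\sum_m\prod_{i=1}^Kb(m_i)\ \mathbb E_m[F(p_f)\Lambda],\tag{3}$$
where
$$b(k)=\frac{2L}n\,\frac{k^{k+1}e^{-k}}{k!},\qquad \Lambda=\frac1W\prod_{i=0}^K\frac1{f(t_i)}.$$
Under $\mathbb E_m$ we have $X(t_{i-1}+h_iv)-X(t_{i-1})=h_i\xi_i(v)$ for $0\le v\le1$. The $\xi_i$ are independent, and $\xi_i$ has the law of $X$ for a sample of size $m_i$. The next lemma is classical [12], as is its proof by rotation (cf. [13]).

LEMMA 3. *The variable $V_i=\xi_i(1)$ is uniform on $[-1,1]$, whatever the value of $m_i$.*

Proof: Extend $\alpha(t)=G_k(t)-t$ periodically, and let $U$ be independent and uniform. Then $\alpha(U+\cdot)-\alpha(U)$ has the law of $\alpha$. The measure of $\{t\in[0,1]:\alpha(t)>\alpha(U)\}$ is uniform, because $\alpha$ takes each value only finitely often in a period. □

By Stirling's formula, with $h=k/n$ and some $0<\theta_k<1/12$,
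$$b(k)=\frac sn\,\frac{(sh)^{1/2}}{\Gamma(3/2)}\,e^{-\theta_k/k}.\tag{4}$$
Comparing sums with integrals gives, uniformly for $\rho$ in compact subsets of $(0,\infty)$,
$$\sum_{k\ge1}b(k)e^{-\rho sh}=\rho^{-3/2}+O(s/n),\qquad\sum_{k\ge1}b(k)h^2e^{-\rho sh}=O(s^{-2}).\tag{5}$$

## 4. Asymptotics of the Minimax Regret.

THEOREM 2. *Let $\omega=L\sqrt{5/27}$. As $n\to\infty$,*
$$R_n(\Theta_L)=s-\frac12\log s+\frac12\log\frac{\pi\omega}{9\sinh\omega}+o(1).$$
*Under the Shtarkov distribution, $\sqrt s\,(\hat p-1)$ converges in law in $C[0,1]$ to*
$$L\sqrt{5/3}\ \sum_{k\ge1}\frac{N_k\cos(\pi ky)}{\sqrt{\pi^2k^2+\omega^2}},$$
*where the $N_k$ are independent standard normal variables.*

We prove the theorem through three lemmas. Let $S_n=\sum_m\prod_ib(m_i)$, and draw $m$ with probability $\prod_ib(m_i)/S_n$. In this section $\mathbb E$ averages over $m$ and the $\xi_i$. Put $z_K=s^{3K/2}/\Gamma(3K/2)$. By Stirling's formula, $\sum_Kz_K\sim\frac23se^s$, and this sum concentrates on $K\sim2s/3$.

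LEMMA 4. *We have $S_n\sim2se^s/(3n)$. Up to $o(1)$ in total variation, $m$ is generated as follows: draw $K$ with probability proportional to $z_K$, draw $K$ spacings from the Dirichlet$(\frac32,\dots,\frac32)$ law, and round their partial sums up to multiples of $1/n$.*

Proof: Use (4), the inequality $\sqrt k\le\Gamma(k+\frac32)/k!$ and Vandermonde's identity. The compositions with $K$ parts then contribute to $S_n$ at most
$$\Big(\frac sn\Big)^{3K/2}\frac{\Gamma(n+3K/2)}{n!\,\Gamma(3K/2)}\le\frac{z_K}n\,e^{9K^2/(4n)}.$$
The last factor tends to $1$ uniformly for $K\le10s$. It is always at most $e^{9K/4}$, so the terms with $K>10s$ are negligible. Hence $nS_n\le(1+o(1))\sum_Kz_K$.

On the other hand, suppose $\sum_i1/m_i\le\epsilon\le1/2$. Integrating the Dirichlet density over the cube that rounds to $m$ shows that the procedure gives $m$ the probability
$$e^{O(\epsilon)}\,n\prod_ib(m_i)\Big/\sum_Kz_K.$$
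The reciprocals of the Dirichlet spacings have total expectation $K(3K-2)=o(n)$. Thus $\sum_i1/m_i\to0$ in probability under the procedure. Together with the upper bound, this proves both claims. □

LEMMA 5. *Let $B,\tilde B$ be independent standard Brownian motions, $B^\circ=B-\int_0^1B$ and $\kappa=L\sqrt5/3$. Then, jointly in law,*
$$\sqrt K(1-f)\to\kappa B^\circ\ \text{ in }C[0,1],\qquad\log\Lambda\to\kappa\sqrt{\tfrac23}\int B^\circ d\tilde B-\frac{\kappa^2}2\int(B^\circ)^2.$$

Proof: By Lemma 4 we may fix $K\sim2s/3$ and take $h_i=\gamma_i/\sum_j\gamma_j+O(1/n)$. Here the $\gamma_i$ are independent gamma variables with mean $1$ and variance $2/3$. The rounding changes the quantities in (6) below by $O_P(K^2/n)=o_P(1)$.

By Lemma 3, the pairs $(\gamma_iV_i,1-\gamma_i)$ are i.i.d. and centered. Their components are uncorrelated, with variances $5/9$ and $2/3$. For such pairs, the two standardized random walks, and the discrete integral of the first against the second, converge jointly to $(B,\tilde B,\int B\,d\tilde B)$. This is Donsker's theorem combined with Theorem 2.2 of [14]. Also $\max_i|t_i-i/K|$ and $\sqrt K\max_ih_i$ tend to $0$ in probability. It follows that
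$$L\sqrt K\,X\to\kappa B,\qquad L\sum_iX(t_{i-1})(1-Kh_i)\to\kappa\sqrt{\tfrac23}\int B^\circ d\tilde B.\tag{6}$$

Let $r=1/f-1$, so that $\int r=0$. In particular $f$ equals $1$ somewhere, and $\sqrt K(1-f)$ is tight in $C[0,1]$. Since $r=(1-f)+(1-f)^2/f$, we can write
$$r=L\Big(X-\int X\Big)+r_2,$$
where $Kr_2$ is tight in $C[0,1]$. This gives the first limit.

Expanding the logarithm and using $\int r=0$ once more,
$$\log\Lambda=\sum_ir(t_{i-1})(1-Kh_i)-\frac12\sum_ir(t_{i-1})^2-K\sum_i\int_{t_{i-1}}^{t_i}\big(r-r(t_{i-1})\big)+o_P(1).$$
The signed measure $\sum_i(K^{-1}-h_i)\delta_{t_{i-1}}$ has total variation at most $2$, and its distribution function tends uniformly to $0$. So $r_2$ contributes $o_P(1)$ to the first sum, whose limit is then given by (6). The second sum tends to $\kappa^2\int(B^\circ)^2$.

For the third term, note that $r(t)-r(t')=L(X(t)-X(t'))/(f(t)f(t'))$ and $K\sum_ih_i^2=O_P(1)$. The term is therefore
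$$LK\sum_ih_i^2\int_0^1\xi_i+o_P(1).$$
Given $m$, the displayed sum has variance at most $L^2K^2\sum_ih_i^4=o_P(1)$. Its conditional mean is $o_P(1)$ as well. Indeed $\min_im_i\to\infty$ in probability, and $\mathbb E\operatorname{sgn}(G_k(v)-v)\to0$ as $k\to\infty$ for $0<v<1$, by the central limit theorem. □

LEMMA 6. $\limsup_n\mathbb E\Lambda^{5/4}<\infty$.

The proof is deferred to the appendix.

Proof of Theorem 2: By Lemma 4, $n!\,e^nS_n/(2Ln^n)\sim\frac{\sqrt\pi}3s^{-1/2}e^s$. Lemma 6 makes $\Lambda$ uniformly integrable. We pass to the limit in Lemma 5 and integrate out $\tilde B$, noting that $\kappa^2/3-\kappa^2/2=-\omega^2/2$. For bounded continuous $F$ this gives
$$\mathbb E\big[F(\sqrt K(1-f))\Lambda\big]\to\mathbb E\Big[F(\kappa B^\circ)\exp\Big(-\frac{\omega^2}2\int(B^\circ)^2\Big)\Big].$$
In the basis $\sqrt2\cos(\pi kt)$, the coefficients of $B^\circ$ are independent centered normal variables with variances $(\pi k)^{-2}$. The exponential weight changes these variances to $(\pi^2k^2+\omega^2)^{-1}$, and its expectation is
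$$\prod_{k\ge1}\Big(1+\frac{\omega^2}{\pi^2k^2}\Big)^{-1/2}=\Big(\frac\omega{\sinh\omega}\Big)^{1/2}.$$
Both claims now follow from (3), since $s/K\to3/2$ and $Q$ tends uniformly to the identity. □

## 5. Comparison with Random Sequences.

When the data are drawn from a member of the family, the relevant quantity is the minimax risk
$$r_n=\inf_q\sup_{p\in\Theta_L}\mathrm{KL}(p^{\otimes n}\|q).$$
For Lipschitz families, risk and regret have the same order [4]. For smooth parametric families their ratio tends to one [2, 15]. Here it does not.

THEOREM 3. $\liminf_nR_n(\Theta_L)/r_n\ge3^{1/3}$.

Proof: Let $n'=n+n^{2/3}$, and let $\mathcal P$ be the Poisson process with intensity $\mu=n'p$. Put $\eta=(6/(L^2n))^{1/3}$, $\eta_y=\min(y,\eta)$ and $k(v)=2(1-v)_+$. Let $\mathcal Q$ be the point process whose intensity at $y$, given its points $z<y$, is
$$\hat\mu(y)=1+\frac1{\eta_y}\sum_{z<y}k\Big(\frac{y-z}{\eta_y}\Big).$$
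By the likelihood formula for point processes ([16], Section 7.2),
$$\mathrm{KL}(\mathcal P\|\mathcal Q)=\int_0^1\mathbb E_{\mathcal P}\Big[\mu\log\frac\mu{\hat\mu}-\mu+\hat\mu\Big]dy.$$

The range $y<n^{-3/4}$ contributes $O(n^{1/4}\log n)$. Elsewhere, Bernstein's inequality shows that $|\hat\mu/\mu-1|$ exceeds any fixed $\epsilon$ with probability exponentially small in $n^{1/4}$. Since $\hat\mu\ge1$, the integrand is then at most $(1+o(1))\mathbb E(\hat\mu-\mu)^2/(2\mu)+o(1)$, uniformly in $y$ and $p$. Up to factors $1+o(1)$, the variance of $\hat\mu$ is $4\mu/(3\eta_y)$ and its bias is at most $1+\mu L\eta/3$. Hence
$$\mathrm{KL}(\mathcal P\|\mathcal Q)\le(1+o(1))\Big(\frac2{3\eta}+\frac{nL^2\eta^2}{18}\Big)=(3^{-1/3}+o(1))\,s.$$

Let $E$ be the event that there are at least $n$ points, so that $\mathcal P(E)\to1$. Let $q$ be the law of $n$ points sampled without replacement under $\mathcal Q(\cdot|E)$. By the chain rule and data processing, $\mathrm{KL}(\mathcal P\|\mathcal Q)\ge\mathcal P(E)\,\mathrm{KL}(p^{\otimes n}\|q)$. Now apply Theorem 2. □

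## 6. Example: Lipschitz Densities Bounded Away from Zero.

We turn to the family considered in [4]. Fix $0<c<1$, and let $\Psi$ consist of the densities with $p\ge c$ and $|p(y)-p(y')|\le L|y-y'|$.

DEFINITION 2. *For $|v|\le1$, $x\in\mathbb R$ and $p\in\Psi$, let*
$$\rho_x(v)=\frac{\cosh2x+v\sinh2x}{(\cosh x)^{2/3}},\qquad\sigma(v)=\inf_x\rho_x(v),\qquad J(p)=\int_0^1\frac{\sigma(p'/L)}{p^{1/3}}\,dy.$$

The function $\sigma$ is even, concave and nonnegative, with $\sigma(0)=1$. Taking $\tanh2x=-v$ gives $\sigma(v)\le\sqrt{1-v^2}$. So $\sigma$ is continuous and strictly decreasing in $|v|$. Expanding at $x=0$ gives $\sigma(v)=1-\frac35v^2+o(v^2)$. For $V$ uniform on $[-1,1]$, direct integration shows that
$$\mathbb E\rho_x(V)^{-3/2}=1\quad\text{for all }x.\tag{7}$$

THEOREM 4. *The maximum $J^*$ of $J$ over $\Psi$ is attained, and*
$$R_n(\Psi)=(J^*+o(1))\,(L^2n/2)^{1/3}.$$
*Under the Shtarkov distribution of $\Psi$, the uniform distance from any maximum likelihood density to the set of maximizers of $J$ tends to $0$ in probability.*

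On a short interval, a Lipschitz condition on $p$ is nearly one on $\log p$. We therefore need the regret of $\Theta_L$ when the overall slope is prescribed. For $p\in\Theta_L$ put $v(p)=(p(1)-p(0))/L\in[-1,1]$, and let
$$\Theta(L,v,\delta)=\{p\in\Theta_L:|v(p)-v|\le\delta\}.$$

LEMMA 7. *For $|v|\le1$ and $\delta>0$,*
$$\limsup_n\frac{R_n(\Theta(L,v,\delta))}s\le e^L\max_{|v'-v|\le2\delta}\sigma(v').$$
*If $|v|<1$, the corresponding lower limit is at least $e^{-L}\sigma(v)$.*

Proof: In (3) we have $C^{-1}e^{-LK}\le\Lambda\le Ce^{LK}$. After replacing each $V_i$ by $-V_i$, we also have $v(p_f)=\sum_ih_iV_i$, and hence $\rho_x(v(p_f))=\sum_ih_i\rho_x(V_i)$.

By (5) and (7),
$$\sum_ke^Lb(k)\,\mathbb E\exp\big(-she^L\rho_x(V)\big)\to e^{-L/2}<1.$$
Summing a geometric series in (3), we obtain
$$\int\exp\big(-se^L\rho_x(v(\hat p))\big)\,\hat p(y^n)\,dy^n=O(\sqrt n).$$
Cover the slopes within $2\delta$ of $v$ by finitely many intervals, on each of which some $\rho_x$ is at most $\sigma+\epsilon$. This bounds the contribution of the sequences with $|v(\hat p)-v|\le2\delta$ as claimed. For the other sequences, compactness gives $\mathrm{KL}(\hat p\|p)\ge c_0>0$ for all $p\in\Theta(L,v,\delta)$. By (1) they contribute at most $e^{R_n(\Theta_L)-c_0n}$, which tends to $0$.

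For the lower bound, let $x$ minimize $\rho_x(v)$. Then $\partial_x\rho_x$ is a nonconstant affine function vanishing at $v$. Differentiating (7) therefore gives $\mathbb E[(V-v)\rho_x(V)^{-5/2}]=0$.

Put $\rho=e^{-2L/3}\rho_x$, and weight the pairs $(k,V)$ by $e^{-L}b(k)e^{-sh\rho(V)}$. The total weight is $1+o(1)$. After normalization, $(sh,V)$ converges, with all moments, to a pair $(\gamma,V)$ whose density is proportional to $\sqrt\gamma\,e^{-\gamma\rho(V)}$. By the preceding identity, $\mathbb E[\gamma(V-v)]=0$ for this pair.

Take $\lfloor(1-\epsilon)s/\mathbb E\gamma\rfloor$ independent parts from the normalized law, where $2\epsilon<\delta$. With probability tending to one, $\sum h_i=1-\epsilon+o(1)$ and $\sum h_i(V_i-v)=o(1)$. Complete the composition by one more part, whose weight $b$ is at least $1/n$. Then $p_f\in\Theta(L,v,\delta)$. Undoing the weighting in (3) gives
$$R_n(\Theta(L,v,\delta))\ge s(1-\epsilon)\rho(v)-o(s).$$
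Let $\epsilon\to0$. □

Proof of Theorem 4: Divide $[0,1]$ into $M$ equal cells. A density $p$ is described by its cell masses $w_j$ and its *shapes* $p_j(x)=p((j-1+x)/M)/(Mw_j)$, which are densities on $[0,1]$. Sorting the observations by cell gives, for any family $A$,
$$e^{R_n(A)}=\sum_{n_1+\dots+n_M=n}\int\sup_{p\in A}\Big[\mathrm{Mult}(n_1,\dots,n_M;w)\prod_jp_j(x_j^{n_j})\Big]dx,\tag{8}$$
where Mult is the multinomial probability.

For $p_0\in\Psi$, let $P_j$ and $v_j$ be the averages of $p_0$ and $p_0'/L$ over cell $j$. Put
$$J_M(p_0)=\frac1M\sum_jP_j^{-1/3}\sigma(v_j).$$
This functional is continuous in the supremum norm. It tends to $J$ pointwise by Lebesgue's differentiation theorem, and $J\le J_M+C/M$ by Jensen's inequality. Hence $J$ is upper semicontinuous and attains its maximum.

*Upper bound.* Let $A=\{p\in\Psi:\|p-p_0\|_\infty\le M^{-2}\}$. For large $M$, the shapes of its members lie in $\Theta(L_j,v_j,C/M)$ with $L_j=(1+C/M)L/(MP_j)$.

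The sum (8) has polynomially many terms. Those with $|n_j/n-P_j/M|>M^{-2}$ for some $j$ are negligible, since their multinomial factor is exponentially small in $n$ while the shapes contribute $e^{O(s)}$. For the other terms,
$$(L_j^2n_j/2)^{1/3}=(1+O(1/M))\,sP_j^{-1/3}/M.$$
By Lemma 7, $\limsup_nR_n(A)/s$ is at most $J_M(p_0)$ plus an error that vanishes as $M\to\infty$. Compactness and subadditivity now give, for every closed $A\subseteq\Psi$,
$$\limsup_nR_n(A)/s\le\max_AJ.\tag{9}$$

*Lower bound.* Let $p^*$ maximize $J$, and take $p_0=(1-2\epsilon)p^*+2\epsilon$. Set
$$L_j=\frac{(1-\epsilon)L}{MP_j},\qquad k_j=\Big\lfloor\frac{(1-\epsilon)nP_j}M\Big\rfloor.$$
Write the increment of $\log p_0$ over cell $j$ as $L_jv_j'$. Then $v_j'=v_j/(1-\epsilon)+O(1/M)$, and $|v_j'|<1$ for large $M$.

Split $\Theta(L_j,v_j',1/M)$ into $O(n^2)$ parts, in each of which the logarithms of the two endpoint values vary by at most $1/n$. Let $A_j$ be the part with the largest $R_{k_j}$. Passing to $A_j$ loses only $O(\log n)$.

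Any shapes $p_j\in A_j$ determine unique masses $w_j$ for which the resulting density $p$ is continuous. The increments of $\log p$ and $\log p_0$ over each cell differ by $O(M^{-2})$, so $p=p_0(1+O(1/M))$. For large $M$ it follows that $p\ge c$ and $|p'|\le ML_jp\le L$. Thus $p\in\Psi$.

As the shapes vary, each mass changes by a factor $e^{O(M/n)}$. So we may fix the masses in (8) at the cost of a factor $e^{O(M)}$. With multinomial probability tending to one, $n_j\ge k_j$ for all $j$. By monotonicity in the sample size,
$$R_n(\Psi)\ge\sum_jR_{k_j}(A_j)-O(M).$$
Apply Lemma 7, and let $n\to\infty$, $M\to\infty$ and $\epsilon\to0$ in this order. This gives $\liminf_nR_n(\Psi)/s\ge J^*$.

Finally, a closed set $A$ contains a maximum likelihood density with Shtarkov probability at most $e^{R_n(A)-R_n(\Psi)}$. By (9), this tends to $0$ if $A$ contains no maximizer of $J$. □

The functional $J$ rewards regions of low density and penalizes slopes. The uniform density has $J=1$, and whether it is optimal depends on $L$.

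THEOREM 5.

1. *If $L\le2$, the uniform density is the only maximizer, for every $c$.*
2. *If $L>2$, then $J^*\to\infty$ as $c\to0$.*
3. *If $L>\pi\sqrt{27/10}\approx5.16$, then $J^*>1$ for every $c$.*
4. *Whenever $J^*>1$, no maximizer is symmetric under $y\mapsto1-y$.*

Proof: For part 1, let $p$ be nonconstant and put $d^2=\int(p'/L)^2$. The bound $\sigma(v)^2\le1-v^2$ and the Cauchy–Schwarz inequality give
$$J(p)^2\le(1-d^2)\int p^{-2/3}.$$

Suppose $d^2\ge1/2$. The increasing rearrangement $\bar p$ of $p$ is $2$-Lipschitz, so $2y-\bar p(y)$ is nondecreasing with mean zero. Convexity and Chebyshev's inequality for monotone functions give $\int p^{-2/3}\le\int(2y)^{-2/3}<2$. Hence $J(p)<1$.

Suppose $d^2<1/2$. Then $\|p-1\|_\infty^2\le\frac13\int(p')^2<2/3$, so $p>0.18$. For $x\ge0.18$,
$$x^{-2/3}\le1-\tfrac23(x-1)+2.4(x-1)^2.$$
It suffices to check this at $x=0.18$, since the third derivative of $x^{-2/3}$ is negative. By Poincaré's inequality, $\int p^{-2/3}\le1+9.6\,d^2/\pi^2<1+d^2$. Again $J(p)<1$.

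For part 2, take $p=c+(1-c)L(y-y_0)_+$ with $y_0=1-\sqrt{2/L}$. Then $J(p)\ge y_0c^{-1/3}$.

Part 3 follows from the expansion
$$J(1+\epsilon\cos\pi y)=1+\Big(\frac19-\frac{3\pi^2}{10L^2}\Big)\epsilon^2+o(\epsilon^2).$$

For part 4, let $p$ be symmetric and nonconstant. The density $p(y/2)$ belongs to $\Psi$ and takes the same values with half the slopes. It therefore has a strictly larger $J$. □

Thus the family $\Psi$ and its Shtarkov distribution are invariant under reflection, yet for large $L$ the best fit to a typical sequence is asymmetric. Our method uses the fact that only the first derivative is constrained, which is what makes the blocks in (3) independent. We leave open the constants for the other smoothness classes in [4].

## 7. Appendix.

Proof of Lemma 6: Let $I=[e^{-L}/2,2e^L]$. For any real $a$ put $f_a=a-LX$, and let $a^*$ be the value for which $f_a=f$. Define
$$T(a)=\exp\Big(s-s\int f_a^{-5/6}\Big)\prod_{i=0}^{K-1}f_a(t_i)^{-5/4}$$
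if $f_a$ takes its values in $I$, and $T(a)=0$ otherwise. We first replace the random $a^*$ by deterministic values.

By strict concavity of $z^{5/6}$, there is $c_1>0$ such that
$$x^{-5/6}\le1+\tfrac56(1/x-1)-c_1(x-1)^2\quad\text{on }I.$$
Since $\int1/f=1$, it follows that
$$s-s\int f^{-5/6}\ge c_1s\int(f-1)^2\ge\sqrt s\,\Big|\int(f-1)\Big|-C.$$
Hence $\Lambda^{5/4}\le C\,T(a^*)\exp(-\sqrt s\,|\int(f-1)|)$.

Consider the two neighbours of $a^*$ in the grid $\mathcal G=1+s^{-1/2}\mathbb Z$. For large $n$, $T$ is positive between them and $(\log T)''\ge-Cs$, because the product is log-convex in $a$. So $T(a^*)\le C\,T(a)$ for one of the neighbours $a$. Therefore
$$\Lambda^{5/4}\le C\sum_{a\in\mathcal G}e^{-\sqrt s|a-1|}\sum_\pm T(a)\exp\Big(\pm L\sqrt s\int X\Big).$$
The weights $e^{-\sqrt s|a-1|}$ have a bounded sum. It remains to bound the expectation of $T(a)\exp(\pm L\sqrt s\int X)$ uniformly in $a$.

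We have $\int X=\int(1-t)\,dX$. By Lemma 4, the required bound is equivalent to
$$\sum_m\mathbb E_m\prod_{i=1}^Kb(m_i)g_i\le Cs/n,\tag{10}$$
where
$$g_i=f_a(t_{i-1})^{-5/4}\exp\Big(-s\int_{t_{i-1}}^{t_i}f_a^{-5/6}\,dt\pm L\sqrt s\int_{t_{i-1}}^{t_i}(1-t)\,dX\Big)$$
if $f_a$ stays in $I$ on the $i$th block, and $g_i=0$ otherwise.

Fix the earlier blocks, with $f_a(t_{i-1})\in I$, and put $\rho=f_a(t_{i-1})^{-5/6}$. On a block of length $h=k/n$, the two integrals are $\rho h+O(h^2)$ and $(1-t_{i-1})hV_i+O(h^2)$. Since $V_i$ is symmetric and bounded, there is $c_2>0$ such that for large $n$,
$$g_i\le Ce^{-c_2sh},\qquad\mathbb E_{\xi_i}g_i\le\rho^{3/2}e^{-\rho sh+Csh^2}.\tag{11}$$
Use the second bound for $h\le s^{-1/2}$ and the first for larger $h$. By (5), for any fixed $C_0\ge0$,
$$\sum_kb(k)e^{-C_0h}\,\mathbb E_{\xi_i}g_i\le\Big(1+\frac{C_0}{\rho s}\Big)^{-3/2}+\frac Cs$$
for large $n$, with $C$ independent of $C_0$. Choose $C_0$ so large that the right side is at most $1$.

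The weights $b(k)e^{-C_0h}g_i$ then define a Markov chain with killing on the states $(t_i,X(t_i))$. Since $\sum_ih_i=1$, the left side of (10) is $e^{C_0}$ times the probability that this chain reaches $t=1$.

By (4) and (11), a step has length $h$ with probability at most $C(s/n)e^{-c_2sh/2}$. For a small constant $\delta$, a step of length at most $\delta/s$ thus has probability at most $1/2$. So the expected number of visits to any interval of length $\delta/s$ is at most $2$. Decomposing according to the starting point of the last step, the probability of reaching $1$ is at most
$$2C\,\frac sn\sum_{j\ge0}e^{-c_2\delta j/2}=O(s/n).$$
This proves (10). □

## REFERENCES

[1] Yu.M. Shtarkov, *Universal sequential coding of single messages*, Problems of Information Transmission 23, 175–186 (1987).

[2] J. Rissanen, *Fisher information and stochastic complexity*, IEEE Trans. on Inf. Theory 42, 40–47 (1996).

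[3] J. Takeuchi and A.R. Barron, *Asymptotically minimax regret by Bayes mixtures*, arXiv:2406.17929 (2024).

[4] M. Opper and D. Haussler, *Worst case prediction over sequences under log loss*, in The Mathematics of Information Coding, Extraction and Distribution, Springer (1999).

[5] N. Cesa-Bianchi and G. Lugosi, *Worst-case bounds for the logarithmic loss of predictors*, Machine Learning 43, 247–264 (2001).

[6] B. Bilodeau, D.J. Foster and D.M. Roy, *Tight bounds on minimax regret under logarithmic loss via self-concordance*, International Conference on Machine Learning (2020).

[7] Z. Jia, Y. Polyanskiy and A. Rakhlin, *On the minimax regret of sequential probability assignment via square-root entropy*, Conference on Learning Theory (2025).

[8] P. Flajolet and W. Szpankowski, *Analytic variations on redundancy rates of renewal processes*, IEEE Trans. on Inf. Theory 48, 2911–2921 (2002).

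[9] D. Bontemps, *Universal coding on infinite alphabets: exponentially decreasing envelopes*, IEEE Trans. on Inf. Theory 57, 1466–1478 (2011).

[10] J. Mourtada, *Universal coding, intrinsic volumes, and metric complexity*, arXiv:2303.07279 (2023).

[11] Z. Kabluchko and D. Zaporozhets, *Intrinsic volumes of Sobolev balls with applications to Brownian convex hulls*, Trans. Amer. Math. Soc. 368, 8873–8899 (2016).

[12] B.V. Gnedenko and V.S. Mihalevich, *Two theorems on the behavior of empirical distribution functions*, Dokl. Akad. Nauk SSSR 85, 25–27 (1952).

[13] F.B. Knight, *The uniform law for exchangeable and Lévy process bridges*, Astérisque 236, 171–188 (1996).

[14] T.G. Kurtz and P. Protter, *Weak limit theorems for stochastic integrals and stochastic differential equations*, Annals of Probability 19, 1035–1070 (1991).

[15] B.S. Clarke and A.R. Barron, *Jeffreys' prior is asymptotically least favorable under entropy risk*, J. Statist. Plann. Inference 41, 37–60 (1994).

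[16] D.J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, Vol. I, 2nd edition, Springer (2003).
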